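\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,natbib,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Pure Equilibria of an Infinite-Dimensional Insider Trading Game:\\
Rigidity under Spanning and a Classification for Equidistant Payoffs}
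\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}

\medskip\noindent
We study equilibria of the many-asset Kyle game of \citet{KT} in pure strategies that are continuous in the signal, with bounded and continuous payoffs. If traded portfolios can approximate every compactly supported continuous function of the signal, then every equilibrium strategy is a scalar multiple of the payoff plus a fixed order, and an equilibrium can exist only with finitely many signals. For equidistant payoffs, which include the pseudo-securities of Keller and Tseng, we solve the game completely. An equilibrium exists if and only if there are two signals or finitely many equally likely signals, and it is then unique up to a payoff-irrelevant shift. With $I$ equally likely signals and equidistant payoffs, the trading scale is $\sqrt{2\log I}-\sqrt{\log\log I}+o(1)$. These results strengthen the existence theorem of Keller and Tseng to existence and uniqueness in the symmetric case, and show that it fails in the generality in which it is stated.

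\section{Introduction}\label{sec:intro}

The one-period auction of \citet{Kyle} is the basic model of how a strategic trader's information enters prices. Its equilibria are understood mainly for Gaussian values or for one asset. With several Gaussian assets, linear equilibria are constructed in \citet{CK} and shown to be unique among linear ones in \citet{GMBB}. With one Gaussian asset, \citet{MT}, building on \citet{MMT}, recently proved uniqueness among all measurable pure strategies. \citet{CE} obtain a unique equilibrium for one asset with a Bernoulli value. General distributions have been treated after changing the game: \citet{RV} let the insider see the noise trades, and \citet{KL} bound his orders and allow him to randomize.

\citet{KT}, henceforth KT, formulate the auction for a continuum of Arrow--Debreu securities and an arbitrary signal. Their main result (KT, Theorem~6.2) asserts that the game has an equilibrium in which the insider trades a scalar multiple $\alpha^*$ of a centered payoff vector. This form is postulated as an ansatz, and $\alpha^*$ comes from the intermediate value theorem. Whether there are other equilibria, inside or outside the ansatz, is left open.

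In this paper, we analyze all pure equilibria that are continuous in the signal, which is the class admitted by KT. Payoffs are bounded and continuous in the signal throughout. We call them \emph{spanning} if portfolios and cash approximate every compactly supported continuous function of the signal. For finitely many signals this means affine independence. It also holds when the insider learns the mean or the variance of a truncated Gaussian and that parameter ranges over a compact interval. We obtain three results.

\begin{enumerate}[label=(\alph*)]
\item \emph{Rigidity} (Theorem~\ref{thm:rigid}). With spanning payoffs, every equilibrium is a scalar multiple of the payoff vector plus a fixed order. Moreover, an equilibrium can exist only if the signal space is finite.
\item \emph{Existence and uniqueness} (Theorem~\ref{thm:main}, the main theorem). With equidistant payoffs, an equilibrium exists if and only if there are two signals or the prior is uniform on finitely many signals. It is then unique among all pure strategies, up to a payoff-irrelevant shift. This covers KT's pseudo-securities, each of which pays one unit under one signal.
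\item \emph{Asymptotics} (Theorem~\ref{thm:asym}). With equidistant payoffs and $I$ equally likely signals, $\alpha^*=\sqrt{2\log I}-\sqrt{\log\log I}+o(1)$. The expected posterior weight on the true signal, which KT compute numerically, is asymptotic to $(2\log I\,\log\log I)^{-1/2}$.
\end{enumerate}
The two-signal part of (b) is in essence the Bernoulli auction studied by \citet{CE}. We include a proof for completeness; the new content of (b) concerns three or more signals.

It follows from (a) and (b) that KT's Theorem~6.2 is false in its stated generality, and two steps of its proof have to be replaced. The first is an appeal to invariance under relabeling of signals. That invariance requires a symmetric prior and symmetric payoffs. We instead derive the scalar form from viability. A very large order drives the posterior to the signal whose conjectured order is best aligned with it. Unless that signal is also one under which the order pays most, the insider's profit is unbounded.

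The second step is the claim that the insider's objective is concave (KT, Lemma~6.1). It is not concave, even in the symmetric case (Remark~\ref{rem:concave}), so existence there also needs a new proof. We rewrite the insider's problem as a multiproduct pricing problem and find its global maximum by a rearrangement argument.

Our results have two limits. They do not cover mixed or discontinuous strategies. For finitely many spanning payoffs that are not equidistant, we give only necessary conditions for equilibrium.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:inference} and~\ref{sec:choice} treat the market maker's and the insider's problems. Section~\ref{sec:scalar} proves rigidity, and Section~\ref{sec:equil} proves the main theorem. Section~\ref{sec:discovery} draws the consequences for price discovery, and Section~\ref{sec:conclusion} lists open questions.

\section{Model}\label{sec:model}

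We recall the game of KT, state our assumptions, and then rewrite the game in Hilbert space terms.

\subsection{The Trading Game}

Securities are indexed by $x\in[\underline x,\bar x]$. A risk-neutral insider observes a signal $s\in S$ with prior $\mu$. Given $s$, security $x$ has expected payoff $\eta(x,s)$. The insider submits a portfolio $W(\cdot)$, and the market maker observes
\[
dY_x=W(x)\,dx+\sigma(x)\,dB_x,
\]
where $B$ is a Brownian motion. The market maker conjectures a strategy $\widetilde W(\cdot,s)$, applies Bayes' rule, and prices each security at its posterior mean $P(x)$. The insider maximizes $\E\int W(x)\bigl(\eta(x,s)-P(x)\bigr)dx$.

\subsection{Mathematical Assumptions}

Fix a H\"older exponent $\delta\in(\frac12,1]$.

\begin{assumption}\label{ass}
(i) $S$ is a locally compact separable metric space with at least two points, and $\mu$ is a Borel probability measure with full support.

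(ii) The function $\sigma$ is positive, $\sigma$ and each $\eta(\cdot,s)$ lie in $C^\delta$, and $s\mapsto\eta(\cdot,s)$ is bounded and continuous into $L^2(dx)$.
\end{assumption}

\paragraph{Equilibrium Definition}
As in KT (Assumption~1 and Definition~1), portfolios lie in $C^\delta$, and an admissible strategy is a continuous map $S\to C^\delta$. It is an equilibrium if, when the market maker conjectures it, it prescribes an optimal portfolio for every signal.

\subsection{Canonical Game}

Let $H$ be a real separable Hilbert space and $Z$ an isonormal Gaussian process on $H$. Let $s\mapsto v_s\in H$ be bounded and continuous. A \emph{strategy} is a continuous map $s\mapsto\theta_s\in H$, not necessarily bounded. If the market maker conjectures $\theta$ and the insider orders $h\in H$, the posterior is
\begin{equation}\label{eq:post}
\pi^h(du)=\frac{e^{\ell_h(u)}\mu(du)}{\int_S e^{\ell_h}\,d\mu},
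\qquad
\ell_h(u)=\ip{h}{\theta_u}+Z(\theta_u)-\tfrac12\|\theta_u\|^2,
\end{equation}
with a jointly measurable version of $Z(\theta_u)$. The insider's expected profit is
\[
J(h;s)=\ip{h}{v_s}-\E\int_S\ip{h}{v_u}\,\pi^h(du).
\]

\begin{definition}
A strategy $\theta$ is an \textbf{equilibrium} if, under the conjecture $\theta$, the order $\theta_s$ maximizes $J(\cdot\,;s)$ over $H$ for every $s\in S$.
\end{definition}

The trading game takes this form with
\begin{equation}\label{eq:dict}
H=L^2(dx),\qquad h=W/\sigma,\qquad v_s=\sigma\,\eta(\cdot,s),\qquad Z(h)=\textstyle\int h\,dB.
\end{equation}
Indeed, $\ip{h}{v_s}=\int W\eta(\cdot,s)\,dx$, and $\ell_h$ is the Cameron--Martin log-likelihood (KT, Theorem~3.1). KT's canonical game is the case in which $H$ is the reproducing kernel Hilbert space of a kernel $k$ and $v_s=k(\cdot,s)$. Their pseudo-securities correspond to $H=\ell^2(S)$ and the unit vectors $v_s=e_s$, for finite or countable $S$. Their proposed equilibrium is
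\begin{equation}\label{eq:ansatz}
\theta_s=\alpha\,Qv_s,\qquad\alpha>0,
\end{equation}
where $Q$ is the orthogonal projection onto the orthogonal complement of $\bar v=\int v\,d\mu$.

An order $b$ is \emph{neutral} if $\ip{b}{v_s}$ does not depend on $s$. Adding a neutral order to $h$ and to every $\theta_u$ changes neither \eqref{eq:post} nor $J$. Uniqueness can therefore hold only up to such a shift.

\begin{definition}
The payoffs are \textbf{spanning} if every continuous, compactly supported function on $S$ is a uniform limit of functions $s\mapsto\ip{h}{v_s}+c$ with $h\in H$ and $c\in\R$. They are \textbf{equidistant} if, for some $\rho>0$, $\|v_s-v_u\|^2=2\rho^2$ whenever $s\ne u$.
\end{definition}

Under spanning, the payoffs of any finitely many distinct signals are affinely independent. For finite $S$ the converse holds as well.

\begin{example}[Equidistant Payoffs Are Spanning]\label{ex:equi}
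If the payoffs are equidistant, then $S$ is discrete. Fix $s$ and a set $A$ of $N$ other signals, and let $h=\rho^{-2}\bigl(v_s-N^{-1}\sum_{a\in A}v_a\bigr)$. By polarization, $\ip{h}{v_u}$ equals $\mathbf 1_{\{u=s\}}-N^{-1}\mathbf 1_{\{u\in A\}}$ plus a constant. To obtain the indicator of $s$, take $A=S\setminus\{s\}$ and rescale if $S$ is finite, and let $N\to\infty$ otherwise.
\end{example}

\begin{example}[Mean and Volatility Signals]\label{ex:gauss}
Let $S$ be a compact interval and $\eta(x,s)=c(s)e^{sx-x^2/2}$, a truncated Gaussian density. Suppose a finite signed measure $\nu$ on $S$ annihilates every $\ip{h}{v_\cdot}$. Then the entire function $x\mapsto\int e^{sx}c(s)\,\nu(ds)$ vanishes on an interval. Hence all moments of $c\,\nu$ vanish, and $\nu=0$. By the Hahn--Banach theorem the payoffs are spanning. The same argument applies to $\eta(x,s)=c(s)e^{-sx^2/2}$.
\end{example}

\section{The Market Maker's Inference}\label{sec:inference}

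\subsection{The Posterior and Pricing Kernel}

\begin{lemma}\label{lem:post}
For every strategy $\theta$ and order $h$, the posterior \eqref{eq:post} is almost surely well defined and equivalent to $\mu$. The function $J$ is continuous on $H\times S$.
\end{lemma}

\begin{proof}
We have $\E\int e^{\ell_0}d\mu=1$, so the denominator in \eqref{eq:post} is almost surely finite and positive when $h=0$. By the Cameron--Martin theorem, the law of $\ell_h$ is the law of $\ell_0$ under the density $\mathcal E_h=e^{Z(h)-\|h\|^2/2}$. This gives the first claim for all $h$. It also gives $\E\int v\,d\pi^h=\E[\mathcal E_h\int v\,d\pi^0]$. Since $v$ is bounded and $h\mapsto\mathcal E_h$ is continuous in $L^1$, the second claim follows.
\end{proof}

Since $C^\delta$ is dense in $L^2$, a portfolio that is optimal in $C^\delta$ is optimal in $L^2$. Thus the equilibria of the trading game are exactly the canonical equilibria $\theta$ for which $\sigma\theta$ is admissible. Continuity and full support also show that optimality for $\mu$-almost every signal implies optimality for every signal.

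\subsection{Logistic-Normal Posteriors}

The next two lemmas describe the posteriors that arise with equidistant payoffs. We use two classical facts. First, marginals of log-concave functions are log-concave \citep{Prekopa}. Second, two nonincreasing functions of a real random variable have nonnegative covariance, and the covariance is positive if both are strictly decreasing and the variable is nondegenerate (Chebyshev's inequality).

Fix $\alpha>0$ and write $t=\alpha^2$. With $N$ standard normal, put
\[
F(m)=\E\exp\bigl(-e^{\alpha N-m}\bigr),\qquad f=F',\qquad r=f/F .
\]
Then $F$ is the distribution function of $\alpha N$ plus an independent standard Gumbel variable.

\begin{lemma}\label{lem:F}
We have
\begin{equation}\label{eq:shift}
f(m)=e^{t/2-m}F(m-t).
\end{equation}
The functions $F$, $f$ and $r$ are log-concave, $r$ is convex, and $-1/t\le r'<0$.
\end{lemma}

\begin{proof}
Since $f(m)=\E[e^{\alpha N-m}\exp(-e^{\alpha N-m})]$, shifting $N$ by $\alpha$ gives \eqref{eq:shift}. Pr\'ekopa's theorem shows that $F$ is log-concave. Hence $f$ is log-concave and $r'\le0$.

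Up to a constant factor, $F(m)=e^{-m^2/2t}\int e^{-ym/t}e^{-y^2/2t-e^y}dy$. Let $U$ have density proportional to $e^{-V}$, where $V(y)=(y+m)^2/2t+e^y$. Let $\kappa_1,\kappa_2,\kappa_3$ be its first three cumulants. Then
\[
r'(m)=-\frac1t+\frac{\kappa_2}{t^2}\ge-\frac1t,\qquad r''(m)=-\frac{\kappa_3}{t^3}.
\]
We show that convexity of $V'$ forces $\kappa_3\le0$, as in the GHS inequality \citep{EMN}. The polynomial
\[
p(y)=(y-\kappa_1)^2-\frac{\kappa_3}{\kappa_2}(y-\kappa_1)-\kappa_2
\]
has two distinct real roots, and $p(U)$ is orthogonal to all affine functions of $U$. Let $l$ be the affine function that agrees with $V'$ at these roots. Then $(V'-l)\,p\ge0$, and integration by parts gives
\[
0\le\E[V'(U)p(U)]=\E\,p'(U)=-\kappa_3/\kappa_2 .
\]
So $r$ is convex. It is also positive and nonincreasing, and it tends to $0$ at $+\infty$. Therefore $r'<0$. Finally, \eqref{eq:shift} gives $(\log r)'(m)=-1+r(m-t)-r(m)$, which is nonincreasing because $r$ is convex.
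\end{proof}

Let $Z_1,\dots,Z_I$ be independent standard normal variables. For $a\in\R^I$, put
\[
A=\sum_je^{a_j+\alpha Z_j},\qquad \Gamma(a)=-\log\E[1/A],\qquad g=\nabla\Gamma .
\]
Explicitly,
\begin{equation}\label{eq:g}
g_j(a)=\frac{\E[e^{a_j+\alpha Z_j}/A^2]}{\E[1/A]} .
\end{equation}
So $g(a)$ is a strictly positive probability vector. The map $g$ commutes with permutations of the coordinates, and it is unchanged when a constant is added to all of them.

\begin{lemma}\label{lem:g}
Let $i\ne k$.
\begin{enumerate}[label=(\roman*)]
\item We have $g_j(a)=\int r(m-a_j)\,\nu_a(dm)$, where $\nu_a$ is the probability measure with density proportional to $e^{-m}\prod_jF(m-a_j)$.
\item Along any line in the direction $e_i-e_k$, the coordinate $g_i$ strictly increases and $g_k$ strictly decreases. On that line, each other $g_j$ is a nonincreasing function of $|a_i-a_k|$.
\item If $a_i>a_k$, then $0<g_i(a)-g_k(a)\le(a_i-a_k)/(t+2)$.
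\end{enumerate}
\end{lemma}

\begin{proof}
(i) From $1/A=\int e^{-m}\exp(-Ae^{-m})\,dm$ we get $e^{-\Gamma(a)}=\int e^{-m}\prod_jF(m-a_j)\,dm$. Differentiate in $a_j$. Here and below, differentiation under the integral is allowed because $r'$ is bounded and $F$ decays faster than any exponential at $-\infty$.

(ii) Write $r_j=r(\cdot-a_j)$ and $C_{jl}=\Cov_{\nu_a}(r_j,r_l)>0$. By (i), $\partial_lg_j=-C_{jl}$ for $l\ne j$. Invariance under constants then gives $\partial_jg_j=\sum_{l\ne j}C_{jl}$. This proves the claims about $g_i$ and $g_k$. For any other $j$,
\[
(\partial_i-\partial_k)g_j=-\Cov_{\nu_a}(r_j,r_i-r_k).
\]
When $a_i\ge a_k$, the function $r_i-r_k$ is nonincreasing because $r$ is convex, so this derivative is nonpositive. Since $g_j$ is symmetric in $(a_i,a_k)$, the claim follows.

(iii) Positivity follows from (i) and $r'<0$. For the upper bound, let $Y\in\R^I$ have density proportional to $e^{-V}$, where
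\[
V(y)=\frac{|y-a|^2}{2t}+\log\sum_je^{y_j}.
\]
Then $\nabla^2\Gamma(a)=t^{-1}\mathrm{Id}-t^{-2}\Cov(Y)$. Let $e$ be a unit vector. The second derivative of $\log\sum_je^{y_j}$ in the direction $e$ is a variance of the coordinates of $e$. These lie in an interval of length at most $\sqrt2$, so that variance is at most $\frac12$. Integration by parts gives
\[
\Cov\bigl(\ip{e}{Y},\partial_eV(Y)\bigr)=1,\qquad
\E\bigl(\partial_eV(Y)\bigr)^2=\E\,\partial_e^2V(Y)\le\frac1t+\frac12 .
\]
By the Cauchy--Schwarz inequality, $\Var\ip{e}{Y}\ge2t/(t+2)$; this is the Cram\'er--Rao bound. Hence $\nabla^2\Gamma\le(t+2)^{-1}\mathrm{Id}$ everywhere. If $a'$ is $a$ with coordinates $i$ and $k$ exchanged, then
\[
2(a_i-a_k)\bigl(g_i(a)-g_k(a)\bigr)=\ip{a-a'}{g(a)-g(a')}\le\frac{2(a_i-a_k)^2}{t+2}.\qedhere
\]
\end{proof}

\section{The Insider's Portfolio Choice}\label{sec:choice}

We derive one necessary condition from small deviations and one from large deviations. We then solve the insider's problem globally in the symmetric case.

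\subsection{First-Order Condition}

The covariance formula used below is that of KT (Theorem~4.2). We observe that it limits the dimension in which the insider can trade proportionally to the payoff. Spanning is not assumed here.

\begin{theorem}\label{thm:foc}
Let $\theta$ be a bounded equilibrium and $\alpha>0$. Let $\mathcal F$ be the space of functions $\psi=\ip{h}{v_\cdot}+c$ for which $\ip{h}{\theta_u-\alpha v_u}$ does not depend on $u$. Then, for $\psi\in\mathcal F$ and $s\in S$,
\begin{equation}\label{eq:foc}
\psi(s)=\E\int_S\psi(u)\bigl[1+\alpha\ip{\theta_s}{v_u-P}\bigr]\pi^{\theta_s}(du),
\qquad P=\int_Sv\,d\pi^{\theta_s}.
\end{equation}
Moreover, $\mathcal F$ is finite-dimensional.
\end{theorem}

\begin{proof}
Replacing the order $\theta_s$ by $\theta_s+\varepsilon h$ tilts the posterior by $e^{\varepsilon\ip{h}{\theta_u}}$. Since $\theta$ and $v$ are bounded, the derivative of $J$ at $\varepsilon=0$ is
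\[
\ip{h}{v_s}-\E\ip{h}{P}-\E\Cov_{\pi^{\theta_s}}\bigl(\ip{\theta_s}{v_\cdot},\ip{h}{\theta_\cdot}\bigr).
\]
It vanishes, and $\ip{h}{\theta_\cdot}$ equals $\alpha\psi$ plus a constant. This is \eqref{eq:foc}.

Let $R=\sup_u\|\theta_u\|$ and $\ell=\ell_{\theta_s}$. Jensen's inequality gives $1/\int e^\ell d\mu\le\int e^{-\ell}d\mu$. Hence
\[
\E\frac{d\pi^{\theta_s}}{d\mu}(u)\le\int_S\E\,e^{\ell(u)-\ell(w)}\mu(dw)\le e^{5R^2}.
\]
The bracket in \eqref{eq:foc} is bounded, so there is a constant $C$ with $\sup|\psi|\le C\|\psi\|_{L^2(\mu)}$ on $\mathcal F$. We finish with the argument of \citet{Gro}. If $\psi_1,\dots,\psi_n\in\mathcal F$ are orthonormal in $L^2(\mu)$, applying this bound to $\sum_i\psi_i(s)\psi_i$ gives $\sum_i\psi_i(s)^2\le C^2$. Integrating in $s$ yields $n\le C^2$.
\end{proof}

\begin{corollary}\label{cor:finite}
If the strategy \eqref{eq:ansatz} is an equilibrium, then the payoffs $v_s$ span a finite-dimensional space.
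\end{corollary}

\begin{proof}
For this strategy, $\mathcal F$ contains $\ip{h}{v_\cdot}$ for every $h\perp\bar v$.
\end{proof}

\subsection{Viability}

KT (Theorem~4.5) rule out unbounded profits from portfolios that have no price impact. We apply the same principle to every portfolio.

\begin{theorem}\label{thm:viable}
Let $\theta$ be an equilibrium, $h\in H$, and $U$ a nonempty proper open subset of $S$. Then
\[
\sup_{u\in U}\ip{h}{v_u}>\sup_{u\notin U}\ip{h}{v_u}
\quad\Longrightarrow\quad
\sup_{u\in U}\ip{h}{\theta_u}=\sup_{u\in S}\ip{h}{\theta_u}.
\]
\end{theorem}

\begin{proof}
Suppose the conclusion fails. Then $a=\sup_U\ip{h}{\theta_u}$ is finite, and the open set $O=\{u:\ip{h}{\theta_u}>a+\varepsilon\}$ is nonempty for some $\varepsilon>0$. Since $\pi^{nh}(du)\propto e^{n\ip{h}{\theta_u}}\pi^0(du)$,
\[
\pi^{nh}(U)\le e^{-n\varepsilon}/\pi^0(O)\longrightarrow0\qquad\text{almost surely.}
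\]
Choose $s\in U$ with $\ip{h}{v_s}>\sup_{u\notin U}\ip{h}{v_u}$. By bounded convergence, $\liminf_nJ(nh;s)/n>0$. So $J(\cdot\,;s)$ has no maximum, a contradiction.
\end{proof}

\subsection{Global Optimality}

In this subsection $H=\R^I$, $v_s=e_s$, and the prior is uniform. The market maker conjectures $\theta_u=\alpha e_u+b$, where $b$ is a multiple of $\mathbf 1=(1,\dots,1)$. The posterior weights after an order $h$ are then $q_j\propto e^{\alpha h_j+\alpha Z_j}$.

\begin{remark}\label{rem:concave}
The function $y\mapsto J(ye_s;s)=y\,\E[1-q_s]$ is positive for $y>0$ and tends to $0$ as $y\to\infty$. Hence $J(\cdot\,;s)$ is not concave.
\end{remark}

Let $n=I-1$, let $\Xi$ be the maximum of $n$ independent variables with distribution function $F$, and put
\[
G(d)=\E\,F(\Xi-d)=n\int F(m-d)\,f(m)\,F(m)^{n-1}dm .
\]

\begin{theorem}\label{thm:global}
If $d>0$ satisfies $G(d)+d\,G'(d)=0$, then $(d/\alpha)e_s+b$ maximizes $J(\cdot\,;s)$ over $\R^I$.
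\end{theorem}

The proof treats the insider as a monopolist who sets $n$ prices, and shows that a single price is optimal. This is classical for logit demand \citep{APT}, and it holds approximately for many goods with i.i.d.\ values and a monotone hazard rate \citep{CD}. We need the exact statement for the distribution $F$. Step~2 is a dispersive comparison of maxima, of the kind proved for exponential samples by \citet{DKR} and \citet{KK}. Step~4 uses log-concavity of demand as in \citet{CN}.

\begin{proof}
Fix an order $h$ and put $d_j=\alpha(h_s-h_j)$.

\step{Step 1: A pricing problem.}
Let $\xi_j$ be $\alpha Z_j$ plus an independent standard Gumbel variable, so the $\xi_j$ are independent with distribution function $F$. By the logit formula \citep{McF}, $\E q_j$ is the probability that $j$ maximizes $\xi_j-d_j$. Take $\Xi=\max_{j\ne s}\xi_j$, and let $M=\max_{j\ne s}(\xi_j-d_j)$ be attained at the index $K$. Since $d_s=0$ and $d_K=\xi_K-M\le\Xi-M$,
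\begin{equation}\label{eq:price}
\alpha J(h;s)=\sum_{j\ne s}d_j\,\E q_j=\E[d_KF(M)]\le\E[(\Xi-M)F(M)].
\end{equation}
If $d_j=\bar d$ for all $j\ne s$, then $\alpha J(h;s)=\bar d\,G(\bar d)$.

\step{Step 2: Rearrangement.}
Define the increasing bijection $T$ of $\R$ by
\[
F(T(m))^n=\prod_{j\ne s}F(m+d_j).
\]
Then $T(M)$ has the law of $\Xi$, and $T(m)-m$ is bounded. Among all couplings with given marginals, the comonotone one maximizes the expected product. Hence $\E[\Xi F(M)]\le\E[T(M)F(M)]$.

Write $r=\omega(-\log F)$. Then $\omega'(-\log F(m))=-(\log r)'(m)$, which is nondecreasing in $m$ by Lemma~\ref{lem:F}. As $-\log F$ is decreasing, $\omega$ is concave. Differentiating the definition of $T$ and applying Jensen's inequality gives
\[
r(T(m))\,T'(m)=\frac1n\sum_{j\ne s}r(m+d_j)\le\omega\bigl(-\log F(T(m))\bigr)=r(T(m)).
\]
So $T'\le1$, and $D(y)=y-T^{-1}(y)$ is nonincreasing. By \eqref{eq:price},
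\begin{equation}\label{eq:D}
\alpha J(h;s)\le\E\bigl[D(\Xi)\,F(\Xi-D(\Xi))\bigr].
\end{equation}

\step{Step 3: A constant does at least as well as $D$.}
For fixed $y$, the function $z\mapsto zF(y-z)$ has derivative $F(y-z)\,[1-z\,r(y-z)]$. It therefore increases up to a point $z^*(y)>0$ and decreases afterwards. The function $z^*$ is nondecreasing because $r$ is decreasing.

Let $\mathcal I_y$ be the closed interval with endpoints $D(y)$ and $z^*(y)$. For $y<y'$,
\[
\min\mathcal I_y\le z^*(y)\le z^*(y')\le\max\mathcal I_{y'},\qquad
\min\mathcal I_{y'}\le D(y')\le D(y)\le\max\mathcal I_y .
\]
Hence $\bar d=\sup_y\min\mathcal I_y$ belongs to every $\mathcal I_y$. It follows that $D(y)F(y-D(y))\le\bar d\,F(y-\bar d)$ for all $y$. By \eqref{eq:D}, $\alpha J(h;s)\le\bar d\,G(\bar d)$.

\step{Step 4: The best constant.}
By Lemma~\ref{lem:F} and Pr\'ekopa's theorem, $G$ is log-concave. So $zG(z)$ is log-concave for $z>0$, and it is nonpositive for $z\le0$. Its critical point $d$ is thus a global maximizer. Therefore $\alpha J(h;s)\le d\,G(d)$, and Step~1 shows that $(d/\alpha)e_s+b$ attains this bound.
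\end{proof}

\section{Scalar Reduction}\label{sec:scalar}

We now show that spanning forces the scalar form. For finite $S$, Theorem~\ref{thm:viable} says that the normal fan of the polytope of orders is tied to that of the simplex of payoffs. The first two steps below adapt the classical argument that a simplex is indecomposable \citep[see][]{Shephard}.

\begin{theorem}[Rigidity]\label{thm:rigid}
Suppose that the payoffs are spanning and that $\theta$ is an equilibrium. Then there are $\alpha>0$ and $b\in H$ such that
\[
\theta_s=\alpha v_s+b\qquad\text{for all }s\in S.
\]
Moreover, $S$ is finite. For $u\ne s$, the posterior weights $q_j=\pi^{\theta_s}(\{j\})$ satisfy
\begin{equation}\label{eq:pair}
\E\Bigl[q_u\Bigl(1+\Bigl\langle\theta_s,\theta_u-\sum_jq_j\theta_j\Bigr\rangle\Bigr)\Bigr]=0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: Differences of orders are parallel to differences of payoffs.}
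Fix $s\ne s'$ and $h$ with $\ip{h}{v_s-v_{s'}}>0$. We claim that $\ip{h}{\theta_s-\theta_{s'}}\ge0$.

Scale $h$ so that $\psi=\ip{h}{v_\cdot}$ satisfies $|\psi|\le1$, and write $\psi(s)-\psi(s')=4\varepsilon$. Then $0<\varepsilon\le\frac12$. Take disjoint, relatively compact open neighborhoods $U$ of $s$ and $U'$ of $s'$ on which $\psi$ stays within $\varepsilon$ of $\psi(s)$ and $\psi(s')$, respectively. Take a continuous $\chi:S\to[0,4]$ that vanishes off $U\cup U'$ and equals $4$ at $s$ and $s'$. By spanning, some $\psi_0=\ip{h_0}{v_\cdot}+c$ is uniformly within $\varepsilon$ of $\chi$.

At $s$, the function $\psi_0+\psi$ is at least $4+\psi(s)-\varepsilon$. On $U'$ it is at most $4+\psi(s)-2\varepsilon$, and off $U\cup U'$ it is at most $1+\varepsilon$. Both bounds are strictly smaller than the first. By Theorem~\ref{thm:viable} and compactness, some $s_+\in\overline U$ maximizes $\ip{h_0+h}{\theta_\cdot}$ over $S$. Symmetrically, some $s_-\in\overline{U'}$ maximizes $\ip{h_0-h}{\theta_\cdot}$ over $S$. Thus
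\[
\ip{h_0+h}{\theta_{s_+}-\theta_{s_-}}\ge0\ge\ip{h_0-h}{\theta_{s_+}-\theta_{s_-}},
\]
and so $\ip{h}{\theta_{s_+}-\theta_{s_-}}\ge0$. Shrinking $U$ and $U'$ proves the claim, since $\theta$ is continuous.

The claim holds for every $h$ in an open half-space. Therefore $\theta_s-\theta_{s'}=\alpha_{ss'}(v_s-v_{s'})$ for some $\alpha_{ss'}\ge0$.

\step{Step 2: The multiple is constant.}
For distinct $s,s',s''$, summing differences around the triangle gives
\[
(\alpha_{ss'}-\alpha_{ss''})(v_s-v_{s'})+(\alpha_{s's''}-\alpha_{ss''})(v_{s'}-v_{s''})=0 .
\]
The three payoffs are affinely independent, so the three multiples agree. Hence $\theta_s=\alpha v_s+b$ with $\alpha\ge0$. If $\alpha=0$, the posterior is always $\mu$ and $J(h;s)=\ip{h}{v_s-\bar v}$. This is unbounded for some $s$, so $\alpha>0$.

\step{Step 3: Finiteness.}
The strategy $\theta$ is now bounded, and the space $\mathcal F$ of Theorem~\ref{thm:foc} consists of all functions $\ip{h}{v_\cdot}+c$. It is finite-dimensional, hence uniformly closed. By spanning it contains every compactly supported continuous function. So $S$ is finite. Taking $\psi=\mathbf 1_{\{u\}}$ in \eqref{eq:foc} gives \eqref{eq:pair}.
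\end{proof}

The equations \eqref{eq:pair} also restrict the geometry of the payoffs.

\begin{corollary}\label{cor:ratio}
Suppose that $S$ is finite, the payoffs are affinely independent, and an equilibrium exists. With $\mu_{\min}=\min_s\mu_s$,
\[
\frac{\max_{s\ne u}\|v_s-v_u\|}{\min_{s\ne u}\|v_s-v_u\|}\le4\sqrt{L},\qquad L=\log\frac{e}{2\mu_{\min}} .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:rigid}, it suffices to bound the same ratio for $\theta$. By \eqref{eq:pair}, $1+\ip{\theta_s}{\theta_u}\le\max_j\ip{\theta_s}{\theta_j}$ for every $u\ne s$. The maximum is therefore attained at $j=s$, and $\ip{\theta_s}{\theta_s-\theta_u}\ge1$. Exchanging $s$ and $u$ and adding gives $\|\theta_s-\theta_u\|^2\ge2$.

Put $\bar q_u(h)=\E\,\pi^h(\{u\})$, and choose $u$ with $\bar q_u(0)\ge\mu_u$. Let $s\ne u$. By Pr\'ekopa's theorem, $y\mapsto\log\bar q_u(y\theta_s)$ is concave. By \eqref{eq:pair}, its derivative at $y=1$ is $-1$. Hence $\bar q_u(\theta_s)\ge\mu_u/e$. On the other hand, after the order $\theta_s$,
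\[
q_u\le\frac{q_u}{q_u+q_s}\le\frac12\sqrt{\frac{q_u}{q_s}},\qquad
\frac{q_u}{q_s}=\frac{\mu_u}{\mu_s}\,e^{Z(\theta_u-\theta_s)-\|\theta_u-\theta_s\|^2/2}.
\]
So $\bar q_u(\theta_s)\le\frac12\sqrt{\mu_u/\mu_s}\,e^{-\|\theta_u-\theta_s\|^2/8}$. The two bounds give $\|\theta_u-\theta_s\|^2\le8L$. Thus any two orders are at most $2\sqrt{8L}$ apart.
\end{proof}

\begin{example}[Games without Equilibrium]\label{ex:none}
The mean and volatility games of Example~\ref{ex:gauss} have no equilibrium, for any prior with full support. Discretization does not help. On a grid of $I$ equally spaced and equally likely signals, the ratio in Corollary~\ref{cor:ratio} is at least of order $I$, while the bound is of order $\sqrt{\log I}$. Even three equally likely signals admit no equilibrium if their payoffs form a nondegenerate triangle with one side at least five times as long as another.
\end{example}

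\begin{remark}
Spanning cannot be dropped from Theorem~\ref{thm:rigid}. Let $v$ be uniform on the four points $(\pm a_1,\pm a_2)$, with $a_1>a_2>0$. By Theorem~\ref{thm:main} below, the orders $\pm1$ form an equilibrium in each asset separately. Under the strategy $(\pm1,\pm1)$ the posterior factorizes and profits add, so this strategy is an equilibrium. It is not of the form $\alpha v+b$.
\end{remark}

\section{Equilibrium}\label{sec:equil}

We turn to equidistant payoffs. By Example~\ref{ex:equi} and Theorem~\ref{thm:rigid}, we need only consider $S=\{1,\dots,I\}$ and strategies of scalar form.

\paragraph{Normalization}
For such strategies, the posterior and $J$ depend only on differences of payoffs and on the projections of orders onto the span of those differences. Dividing the payoffs by $\rho$ only rescales $J$. The map $(v_s-v_u)/\rho\mapsto e_s-e_u$ extends to a linear isometry from that span onto $\mathbf 1^\perp\subset\R^I$. We may therefore take
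\[
v_s=e_s,\qquad\theta_s=\alpha(e_s+\gamma),\qquad\alpha>0,\quad\gamma\in\R^I .
\]
Adding a constant to all coordinates of $\gamma$ is a neutral shift. Write $t=\alpha^2$ and $\lambda_j=\log\mu_j$. For $s\ne u$, put
\[
g^{su}=g^{us}=g(\lambda+te_s+te_u).
\]

\begin{lemma}\label{lem:eq}
The gradient of $J(\cdot\,;s)$ vanishes at $\theta_s$ for every $s$ if and only if
\begin{equation}\label{eq:E}
g^{su}_s+\ip{\gamma}{g^{su}}=\frac1t+\gamma_u\qquad\text{for all }s\ne u .
\end{equation}
These equations imply
\begin{equation}\label{eq:A}
\gamma_u-\gamma_s=g^{su}_s-g^{su}_u .
\end{equation}
\end{lemma}

\begin{proof}
The function $J(\cdot\,;s)$ is constant in the direction $\mathbf 1$. As in the proof of Theorem~\ref{thm:foc}, its derivative at $\theta_s$ in the direction $e_u$, $u\ne s$, is minus the left side of \eqref{eq:pair}. After the order $\theta_s$, the posterior is $q_j=e^{a_j+\alpha Z_j}/A$ with $a=\lambda+te_s$. Weighting by $e^{\alpha Z_u-t/2}$ shifts $a_u$ by $t$, so \eqref{eq:g} gives
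\begin{equation}\label{eq:tilt}
\E[q_uq_j]/\E[q_u]=g^{su}_j .
\end{equation}
Hence \eqref{eq:pair} reads $t\ip{e_s+\gamma}{g^{su}-e_u}=1$, which is \eqref{eq:E}. Subtracting the equation for $(u,s)$ gives \eqref{eq:A}.
\end{proof}

By \eqref{eq:A}, symmetry and Lemma~\ref{lem:g}(iii), $\gamma_u-\gamma_s$ has the same sign as $\mu_s-\mu_u$, and one vanishes exactly when the other does.

\begin{proposition}\label{prop:uniform}
If $I\ge3$ and the equations \eqref{eq:E} have a solution, then $\mu$ is uniform.
\end{proposition}

\begin{proof}
Suppose $\mu$ is not uniform. Let $u$ be a least likely signal, so that $\gamma_j\le\gamma_u$ for all $j$. Let $w$ be any signal with $\tau=\lambda_w-\lambda_u>0$, and let $s$ be any third signal. Normalize $\gamma_w=0$, and write $p=g^{su}$ and $p'=g^{sw}$. The equations \eqref{eq:E} for $(u,s)$ and $(w,s)$ are
\begin{equation}\label{eq:two}
p_u+\ip{\gamma}{p}=\frac1t+\gamma_s=p'_w+\ip{\gamma}{p'} .
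\end{equation}

\step{Step 1: Comparing $p$ and $p'$.}
Let $\tilde p$ be $p$ with coordinates $u$ and $w$ exchanged. Then $\tilde p=g(\tilde a)$ and $p'=g(\tilde a+\tau(e_w-e_u))$, where $\tilde a$ is $\lambda+te_s+te_u$ with those coordinates exchanged. Between these two arguments, the $w$-coordinate minus the $u$-coordinate moves from $t-\tau$ to $t+\tau$. Put
\[
\Delta=p'_w-\tilde p_w=p'_w-p_u,\qquad\Delta_j=\tilde p_j-p'_j\quad(j\ne w).
\]
Since $|t-\tau|<t+\tau$, Lemma~\ref{lem:g}(ii) gives $\Delta_u>0$ and $\Delta_j\ge0$ for all $j\ne w$. Also $\Delta=\sum_{j\ne w}\Delta_j$, so $0\le\Delta_s<\Delta$.

\step{Step 2: Only one signal is more likely than $u$.}
By \eqref{eq:two} and $\gamma_j\le\gamma_u$,
\[
\Delta=\gamma_u(p_u-p_w)+\sum_{j\ne w}\gamma_j\Delta_j
\le\gamma_u(p_u-p_w+\Delta)=\gamma_u(p'_w-p_w).
\]
By \eqref{eq:A}, $\gamma_u=(p_s-p_u)-(p'_s-p'_w)=\Delta+\Delta_s$, which lies in $(0,2\Delta)$. Therefore
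\begin{equation}\label{eq:half}
p'_w-p_w>\tfrac12 .
\end{equation}
In particular $p'_w>p'_s$, so $\mu_w>\mu_s$. This holds for every admissible choice of $w$ and $s$. Hence exactly one signal $w$ is more likely than $u$.

\step{Step 3: That case is impossible too.}
Now $\gamma_j=D$ for all $j\ne w$, where $D=p'_w-p'_s\in(0,1)$ by \eqref{eq:A}. The equations \eqref{eq:two} become
\begin{equation}\label{eq:last}
p_u-Dp_w=\frac1t=(1-D)\,p'_w .
\end{equation}
Since $p_u=p_s$, we have $p_u<\frac12$, and so $t>2$. By \eqref{eq:last} and \eqref{eq:half},
\[
p_u-p_w=(1-D)(p'_w-p_w)>0 .
\]
Hence $t>\tau$. Lemma~\ref{lem:g}(iii) gives $p_u-p_w\le(t-\tau)/(t+2)$ and $D\le\tau/(t+2)$. Using \eqref{eq:half} twice,
\[
\frac2{t+2}\le1-D-(p_u-p_w)=(1-D)(1-p'_w+p_w)<\frac{1-D}2<(1-D)\,p'_w=\frac1t .
\]
This forces $t<2$, a contradiction.
\end{proof}

Two cases remain. Recalling that $g$ depends on $t$, define
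\[
\Psi(t)=
\begin{cases}
t\,g_1(te_1+te_2)&\text{if $\mu$ is uniform},\\
2t\,g_1(\lambda)\,g_2(\lambda)&\text{if }I=2 .
\end{cases}
\]
When both cases apply, both expressions equal $t/2$.

\begin{theorem}[Scalar Equilibrium Equation]\label{thm:scalar}
Suppose that $\mu$ is uniform or $I=2$. Then \eqref{eq:E} holds if and only if $\Psi(t)=1$ and $\gamma+g(\lambda)$ is a multiple of $\mathbf 1$. The function $\Psi$ is a continuous, strictly increasing bijection of $(0,\infty)$.
\end{theorem}

\begin{proof}
If $\mu$ is uniform, then $g(\lambda)=\mathbf 1/I$ and \eqref{eq:A} says that $\gamma$ is constant. For constant $\gamma$, \eqref{eq:E} is $\Psi(t)=1$. If $I=2$, then $g^{12}=g(\lambda)$ and \eqref{eq:A} says that $\gamma+g(\lambda)$ is constant. Both equations \eqref{eq:E} then read $1-g_1^2-g_2^2=1/t$, which is $\Psi(t)=1$.

The function $\Psi(t)/t$ is continuous with values in $(0,\frac12]$. It remains to show that it is nondecreasing.

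\step{Step 1: Uniform prior with $I\ge3$.}
At $a=te_1+te_2$ we have $2g_1+(I-2)g_3=1$, so we must show that $g_3$ is nonincreasing in $t$. By \eqref{eq:shift},
\begin{equation}\label{eq:nu}
\nu_a(dm)\propto F(m-t)\,F(m)^{I-2}f(m)\,dm .
\end{equation}
For $p\in(0,1)$, let $m=m_t(p)$ solve $F(m)=p$. Put $R_t(p)=r(m)$ and $\beta_t(p)=F(m-t)$. By Lemma~\ref{lem:g}(i),
\[
g_3=\frac{\int_0^1R_t(p)\,\beta_t(p)\,p^{I-2}dp}{\int_0^1\beta_t(p)\,p^{I-2}dp}.
\]
The function $F$ solves $\partial_tF=\frac12F''$, and \eqref{eq:shift} gives $f'(m)/f(m)=r(m-t)-1$. Hence $\partial_tm_t=\frac12(1-r(m-t))$. Using $R_t(p)=f(m)/p$ and $F''/F=r'+r^2$, we find
\begin{align*}
\partial_t\log R_t(p)&=\tfrac12(\log f)''(m)=\tfrac12r'(m-t),\\
\partial_t\log\beta_t(p)&=\tfrac12(r'+r^2)(m-t)+(\partial_tm_t-1)\,r(m-t)=\tfrac12(r'-r)(m-t).
\end{align*}
By Lemma~\ref{lem:F}, the first expression is negative and the second is increasing in $p$. So for $t'>t$ we have $R_{t'}<R_t$, and $\beta_{t'}/\beta_t$ is increasing in $p$. Since $R_t$ is decreasing in $p$, Chebyshev's inequality shows that $g_3$ is smaller at $t'$ than at $t$.

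\step{Step 2: Two signals.}
Assume $\tau=\lambda_1-\lambda_2\ge0$, and put $D=g_1(\lambda)-g_2(\lambda)\ge0$. Then $\Psi(t)/t=\frac12(1-D^2)$. As $Z_1+Z_2$ and $Z_1-Z_2$ are independent,
\[
D=-2\,\partial_\tau\log\phi,\qquad\phi(\tau,t)=\E\operatorname{sech}\Bigl(\frac{\tau+\sqrt{2t}\,N}2\Bigr).
\]
Since $\partial_t\phi=\partial_\tau^2\phi$, we have $\partial_tD=-2\,\partial_\tau(\partial_\tau^2\phi/\phi)$. The ratio $\partial_\tau^2\phi/\phi$ is the mean of $\frac14\bigl(1-2\operatorname{sech}^2(y/2)\bigr)$ under the density on $y>0$ proportional to
\[
\operatorname{sech}(y/2)\,e^{-y^2/4t}\cosh(\tau y/2t).
\]
Its $\tau$-derivative is the covariance of that function with $(y/2t)\tanh(\tau y/2t)$. Both functions are nondecreasing in $y$, so $\partial_tD\le0$.
\end{proof}

Let $\alpha^*>0$ be the unique number with $\Psi\bigl((\alpha^*)^2\bigr)=1$, and let $g^*$ be $g(\lambda)$ at $t=(\alpha^*)^2$. We can now state the main theorem in the original units.

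\begin{theorem}[Existence and Uniqueness]\label{thm:main}
Suppose the payoffs are equidistant, with $\|v_s-v_u\|^2=2\rho^2$ for $s\neq u$. A (pure) equilibrium exists if and only if
\begin{enumerate}[label=(\roman*)]
\item $S$ has two points, or
\item $S$ is finite and $\mu$ is uniform.
\end{enumerate}
In these cases the equilibria are exactly the strategies
\begin{equation}\label{eq:star}
\theta^*_s=\frac{\alpha^*}{\rho}\Bigl(v_s-\sum_ug^*_uv_u\Bigr)+b,
\end{equation}
where $b$ is neutral. In case (ii), $g^*$ is the uniform distribution.
\end{theorem}

\begin{proof}
Suppose an equilibrium exists. By Example~\ref{ex:equi} and Theorem~\ref{thm:rigid}, $S$ is finite and the equilibrium has scalar form. By Lemma~\ref{lem:eq} it solves \eqref{eq:E}. Proposition~\ref{prop:uniform} gives (i) or (ii), and Theorem~\ref{thm:scalar} gives \eqref{eq:star}.

Conversely, consider \eqref{eq:star} in the normalized game, and put $\alpha=\alpha^*$ and $t=\alpha^2$. In case (ii), Lemma~\ref{lem:g}(i) and \eqref{eq:nu} give
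\[
-\frac{G'(t)}{G(t)}=g_1(te_1+te_2)=\frac1t .
\]
Theorem~\ref{thm:global} with $d=t$ then shows that $\theta_s^*$ is optimal for each $s$.

In case (i), let $u$ be the signal other than $s$ and put $d=\alpha(h_s-h_u)$. Then $\alpha J(h;s)=d\,\tilde G(d)$, where $\tilde G(d)=\E q_u$ is positive, strictly decreasing, and log-concave by Pr\'ekopa's theorem. Any critical point of $d\,\tilde G(d)$ is therefore positive and a global maximizer. By Lemma~\ref{lem:eq} and Theorem~\ref{thm:scalar}, $\theta^*_s$ is a critical point.
\end{proof}

\begin{corollary}
For the pseudo-securities $v_s=e_s$ on a finite or countable $S$, the strategy \eqref{eq:ansatz} is an equilibrium if and only if $S$ is finite, $\mu$ is uniform, and $\alpha=\alpha^*$.
\end{corollary}

\begin{proof}
For a uniform prior, $Qe_s=e_s-\mathbf 1/I$, and Theorem~\ref{thm:main} applies. The only other case with an equilibrium is $I=2$. There \eqref{eq:star} requires $Q(e_1-e_2)$ to be a positive multiple of $e_1-e_2$. This forces $e_1-e_2\perp\bar v=(\mu_1,\mu_2)$, so the prior is uniform.
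\end{proof}

\section{Price Discovery}\label{sec:discovery}

Because the equilibrium of Theorem~\ref{thm:main} is essentially unique, the predictions below do not depend on a selection among pure equilibria.

\subsection{Insider Equilibrium Strategy}

Suppose that $\int\sigma^2\bigl(\eta(\cdot,s)-\eta(\cdot,u)\bigr)^2dx=2\rho^2>0$ for all $s\ne u$, and that (i) or (ii) of Theorem~\ref{thm:main} holds. By \eqref{eq:dict}, the equilibrium of the trading game is, up to a neutral portfolio,
\[
W^*(x,s)=\frac{\alpha^*}{\rho}\,\sigma^2(x)\Bigl(\eta(x,s)-\sum_ug^*_u\,\eta(x,u)\Bigr).
\]
It is admissible by Assumption~\ref{ass}. The insider's position in each security is the noise variance of that market times the excess of its payoff over a benchmark. Any two distinct payoffs are equidistant, so the formula covers the binary mean, volatility and skewness examples of KT.

\subsection{Information Efficiency of Prices}

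Following KT, information efficiency is the expected posterior weight on the true signal. With $I$ equally likely signals and equidistant payoffs, write it as $\mathrm{IE}_I$, and write $\alpha^*_I$ for the equilibrium scale.

\begin{theorem}\label{thm:asym}
Suppose the payoffs are equidistant and the prior is uniform on $I$ signals. Then $\alpha_2^*=\sqrt2$, and $\alpha^*_I$ is strictly increasing in $I$. As $I\to\infty$,
\[
\alpha^*_I=\sqrt{2\log I}-\sqrt{\log\log I}+o(1),\qquad
\mathrm{IE}_I=\frac{1+o(1)}{\sqrt{2\log I\,\log\log I}} .
\]
\end{theorem}

\begin{proof}
For $I=2$, $\Psi(t)=t/2$. In general $\Psi(t)/t$ is the mean of the decreasing function $r(m-t)$ under \eqref{eq:nu}. Raising $I$ by one multiplies that density by the increasing function $F$. This strictly lowers $\Psi$ and so raises its root.

\step{Step 1: A one-dimensional representation.}
Let $n=I-1$, fix $\alpha>0$, and consider the posterior when the true signal is $s$. Put
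\[
z=\frac{\log n}\alpha-\frac\alpha2,\qquad
\Sigma=\frac1n\sum_{j\ne s}e^{\alpha Z_j-t/2},\qquad
\varepsilon=\frac{\log\Sigma+\Lambda}\alpha,
\]
where $\Lambda$ is an independent standard logistic variable. Then $q_s$ is the logistic distribution function evaluated at $\alpha(Z_s-z)-\log\Sigma$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. We obtain
\[
\E q_s=\E\,\bar\Phi(z+\varepsilon),\qquad\alpha\,\E[q_s(1-q_s)]=\E\,\varphi(z+\varepsilon).
\]
The second identity follows by treating $z$ as a free variable in the first and differentiating. By \eqref{eq:tilt} and symmetry,
\[
\Psi(\alpha^2)=\frac{\alpha^2\,\E[q_s(1-q_s)]}{\E[1-q_s]}=\frac{\alpha\,\E\,\varphi(z+\varepsilon)}{1-\E\,\bar\Phi(z+\varepsilon)} .
\]

\step{Step 2: The term $\varepsilon$ is negligible.}
Let $\zeta=\sqrt{\log\log n}$, and consider those $\alpha$ for which $|z-\zeta|\le1$. All estimates are uniform in this range as $n\to\infty$. We have
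\begin{equation}\label{eq:alphaz}
\alpha=\sqrt{2\log n+z^2}-z=\sqrt{2\log n}-z+o(1).
\end{equation}
Let $Y=e^{\alpha N-t/2}/n$. Shifting $N$ by $\alpha$ gives, for large $n$,
\[
n\,\E[Y;\alpha Y\le1]=\PP\bigl(N\le z-\alpha^{-1}\log\alpha\bigr)\ge\tfrac12 .
\]
Since $1-e^{-y}\ge y/2$ on $[0,1]$,
\[
\E\,e^{-\alpha\Sigma}\le\exp\bigl(-n\,\E[1-e^{-\alpha Y}]\bigr)\le e^{-\alpha/4}.
\]
Hence $\PP(\Sigma\le1/\alpha)\le e^{1-\alpha/4}$. As $\E\Sigma=1$, we also have $\PP(\Sigma\ge e^{\sqrt\alpha})\le e^{-\sqrt\alpha}$. Finally, $\PP(|\Lambda|>\sqrt\alpha)\le2e^{-\sqrt\alpha}$. So $|\varepsilon|\le2/\sqrt\alpha$ outside an event of probability $O(e^{-\sqrt\alpha})$.

In our range, $z/\sqrt\alpha\to0$ and $\varphi(z)/z=\alpha^{-1+o(1)}$. Using $\bar\Phi(y)\sim\varphi(y)/y$, we conclude that
\begin{equation}\label{eq:equiv}
\E q_s\sim\varphi(z)/z,\qquad\Psi(\alpha^2)\sim\alpha\,\varphi(z).
\end{equation}

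\step{Step 3: Locating the root.}
For $z=\zeta+y$ with fixed $y\in[-1,1]$, we have $\alpha\varphi(z)\sim\pi^{-1/2}e^{-y\zeta-y^2/2}$. This tends to $0$ if $y>0$ and to $\infty$ if $y<0$. The unique root of $\Psi=1$ therefore has $z=\zeta+o(1)$, and \eqref{eq:alphaz} gives the formula for $\alpha^*_I$. At the root, \eqref{eq:equiv} gives $\mathrm{IE}_I\sim1/(\alpha^*_I\zeta)$. Replacing $n$ by $I$ changes neither formula.
\end{proof}

The insider's expected profit is $\rho\,\alpha_I^*(1-\mathrm{IE}_I)=\rho\,(\alpha_I^*+o(1))$. With many signals, he trades just below the level $\sqrt{2\log I}$ at which his order would stand out from the noise, and he keeps almost all of his informational advantage.

\section{Conclusion}\label{sec:conclusion}

Under spanning, viability forces every continuous pure equilibrium to have scalar form, and the first-order condition then forces the signal space to be finite. For equidistant payoffs this leads to a complete answer: a pure equilibrium exists exactly for two signals or a finite uniform prior, and it is essentially unique.

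Two questions remain open. One is which affinely independent payoffs that are not equidistant admit a pure equilibrium. The other is whether mixed strategies restore existence in the games of Example~\ref{ex:none}, as they do with one asset and bounded orders in \citet{KL}.

\end{document}
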